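\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof for Non-Adaptive Randomized\\ Group Testing with Linear Decoding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bshouty, Diab, Kawar and Shahla showed that, in the random incidence design (RID) model, up to $d$ defective items among $n$ can be found in linear time with fewer tests than the folklore algorithm uses. Their proof takes a union bound over all sets of at most $d$ items, and optimizes it over three size parameters and the density of the tests.

We give a short proof that needs no optimization. The negative tests leave at most $n^{1/d}$ items, and the positive tests treat these items as if they had been chosen in advance. The union bound therefore runs over at most $n$ sets, and two crude estimates suffice. We also replace an additive $O(d)$ in the bound by $\ln(4d)$, and close a gap in the original argument at $d=2$.
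\end{abstract}

\section{Introduction}
Group testing began with Dorfman's proposal to screen army recruits by pooling their blood samples~\cite{D43}. One negative pool clears all its members, so a few infected people can be located with far fewer tests than there are people. The idea has since been used in DNA screening, multiple-access communication and data stream algorithms. See~\cite{AJS19} for a survey.

The formal setting is as follows. Among the {\it items} $[n]=\{1,\ldots,n\}$ there is an unknown set $I$ of {\it defective items}, with $|I|\le d$ for a known $d$, $2\le d\le n$. A {\it test} is a set of items. It is {\it positive} if it meets $I$ and {\it negative} otherwise. A {\it non-adaptive} algorithm chooses its $m$ tests in advance, and we view them as the rows of an $m\times n$ binary matrix $M$. For $J\subseteq[n]$, the vector $T(J,M)\in\{0,1\}^m$ records which rows meet $J$. The algorithm sees $T(I,M)$ and has to find $I$.

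Deterministic non-adaptive algorithms need $\Omega(d^2\log n/\log d)$ tests for large~$n$~\cite{DR82}, whereas $O(d\log n)$ random tests suffice if a constant failure probability $\delta\in(0,1)$ is allowed. In the {\it random incidence design} (RID) the entries of $M$ are independent, and each is $0$ with probability $p$. All probabilities below are over $M$, for an arbitrary fixed $I$.

Call $J$ {\it consistent} if $T(J,M)=T(I,M)$. The matrix is {\it $(I,d)$-separable} if $I$ is the only consistent set of size at most $d$. An item {\it survives} if it lies in no negative test, and $X\supseteq I$ denotes the set of survivors. The matrix is {\it $(I,d)$-disjunct} if $X=I$. The folklore algorithm outputs $X$. It takes linear time, meaning $O(mn)$, and with $p=1-1/(d+1)$ it succeeds with $\gamma_d\ln(n/\delta)$ tests~\cite{BBKT96}, where
$$\gamma_d=\frac{1}{-\ln\left(1-\frac1d\left(1-\frac1{d+1}\right)^{d+1}\right)}.$$

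Bshouty, Diab, Kawar and Shahla~\cite{BDKS17} lowered the coefficient of $\ln n$ to $\gamma_{d-1}+O(1/d)$ without giving up linear time. They call $M$ {\it $(I,d)$-semi-disjunct} if it is $(I,d)$-separable and at most $n^{1/d}$ non-defective items survive. One can then afford an exhaustive search among the survivors. Their main result (Theorems~4 and~5 of the arXiv version) is that for $p=1-1/d$ and
\begin{equation}\label{old}
m=\frac{\left(1-\frac1d\right)\ln n+\ln\frac1\delta+O(d)}{-\ln\left(1-\frac1d\left(1-\frac1d\right)^d\right)}
\end{equation}
the matrix is semi-disjunct, and $I$ is found in linear time, with probability at least $1-\delta$. Most of their proof concerns separability. They sum over all sets $J$, maximize the terms over $|I|$, $|J|$ and $|I\cap J|$, and solve a minimax problem in~$p$. A later paper~\cite{BHH20} describes this analysis as very involved.

In this paper we prove the same result, with $\ln(4d)$ in place of $O(d)$, from one observation. Every consistent set consists of survivors. Who survives is decided in the negative rows, and whether a set of survivors is consistent is decided in the positive rows. Once the defective columns are given, these two parts of $M$ are independent. So we may replace the survivors by a {\it fixed} set of $n^{1/d}$ items, which has at most $n$ subsets of size $d$. The count that makes the search fast thus also proves that its answer is unique. This settles every $d\ge3$. For $d=2$, where the argument of~\cite{BDKS17} has a gap (Remark~\ref{gap}), we add a short direct calculation.

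The design, the decoder, the treatment of $|I|<d$ and the use of Markov's inequality to count survivors all come from~\cite{BDKS17}. The union bound over all overlaps $|I\cap J|$ is also the method of Seb\H{o}~\cite{S85} and of Aldridge, Baldassini and Gunderson~\cite{ABG17}, who assume $|I|=d$. The closest precedent we know for our observation is in Aldridge, Baldassini and Johnson~\cite{ABJ14}. They analyze a different decoder, DD, by conditioning on the number of survivors and then examining the positive tests. For $d=2$ we use Gallager's device $\min(1,x)\le x^\rho$~\cite{G65}, which Atia and Saligrama~\cite{AS12} also applied to group testing. Zero-error analogues of semi-disjunct matrices are studied in~\cite{V21,GPV24}. Our proofs use no result from these papers.

Section~\ref{S2} counts the survivors and Section~\ref{S3} proves separability. Section~\ref{S4} derives the main theorems and gives the algorithm. Section~\ref{S5} lists two questions.

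\section{$(I,d)$-Disjunct Matrix and Survivors}\label{S2}
In this section we deal with the cases in which $M$ is already disjunct, and bound the number of survivors in the others. Throughout the paper
$$p=1-\frac1d,\qquad q=p^d(1-p),\qquad N=n^{1/d},\qquad \eps=\frac{\delta}{4d},$$
and $M$ is an $m\times n$ RID matrix with parameter $p$, where
\begin{equation}\label{m}
m\ge\frac{\left(1-\frac1d\right)\ln n+\ln\frac1\delta+\ln(4d)}{-\ln(1-q)}.
\end{equation}
Since $N^{d-1}=n^p$, condition (\ref{m}) says exactly that
\begin{equation}\label{A}
N^{d-1}(1-q)^m\le\eps .
\end{equation}
Raise (\ref{A}) to the power $1/p>1$ and apply Bernoulli's inequality $(1-q)^{1/p}\ge1-q/p$. As $\eps<1$, this gives
\begin{equation}\label{B}
n\,(1-q/p)^m\le\eps,\qquad\mbox{where}\quad \frac qp=p^{d-1}(1-p)=\frac{p^d}{d-1}.
\end{equation}
The probability bounds below use $m$ only through (\ref{A}) and (\ref{B}).

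\begin{lemma}\label{easy}
Suppose $|I|<d$ or $N<d+1$. With probability at least $1-(d+1)\eps$, we have $X=I$ and $M$ is $(I,d)$-separable.
\end{lemma}
\begin{proof}
Call a row {\it private} for an item $j$ if it contains $j$ and no member of $I\setminus\{j\}$. A given row is private for $j$ with probability at least $p^{|I|}(1-p)$. Hence the probability that some item has no private row is at most $n(1-p^{|I|}(1-p))^m$. If $|I|<d$, this is at most $\eps$ by (\ref{B}). If $N<d+1$, it is at most $N\eps\le(d+1)\eps$ by (\ref{A}).

Suppose every item has a private row. For a non-defective item this row is negative, so $X=I$. A consistent set is therefore a subset of $I$. It meets the private row of each $i\in I$, so it equals $I$.\qed
\end{proof}

\begin{lemma}\label{few}
Suppose $|I|=d$ and $N\ge d+1$. Then $\Pr[\,|X|>N\,]\le(d+1)\eps$.
\end{lemma}
\begin{proof}
A row contains a given non-defective item and avoids $I$ with probability~$q$. So $\E|X\setminus I|\le n(1-q)^m\le N\eps$ by (\ref{A}). By Markov's inequality,
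$$\Pr[\,|X\setminus I|>N-d\,]\le\frac{N\eps}{N-d}\le(d+1)\eps.\eqno\qed$$
\end{proof}

\section{$(I,d)$-Separable Matrix}\label{S3}
In this section we prove separability in the case that Lemma~\ref{easy} leaves open, so we assume $|I|=d$ and $N\ge d+1$.

A {\it cover} is a set of items that meets every positive test. For $V\supseteq I$, let $B(V)$ be the event that $V$ contains a cover $J\ne I$ with $|J|\le d$. The consistent sets are exactly the covers contained in $X$. Hence $M$ fails to be $(I,d)$-separable exactly when $B(X)$ occurs.

Fix once and for all a set $U$ with $I\subseteq U\subseteq[n]$ and $|U|=\lfloor N\rfloor$. The next lemma lets us replace the random set $X$ by $U$.

\begin{lemma}\label{swap}
$\Pr[\,B(X)\mbox{ and }|X|\le N\,]\le\Pr[B(U)]$.
\end{lemma}
\begin{proof}
Reveal the defective columns, which tell us which rows are positive. Then reveal the rest of the negative rows, which determines $X$. The entries still hidden are those of the non-defective columns in the positive rows. Conditionally on what has been revealed, they are independent and identically distributed.

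The event $B(V)$ involves only the positive rows. By the symmetry among the non-defective columns, its conditional probability depends on $V$ only through $|V|$, and it cannot decrease when $V$ grows. So whenever $|X|\le N$, the conditional probability of $B(X)$ is at most that of $B(U)$. Now average over the revealed entries.\qed
\end{proof}

\begin{lemma}\label{count}
If $d\ge3$, then $\Pr[B(U)]\le(d+1)\eps$.
\end{lemma}
\begin{proof}
A cover $J\subseteq U$ with $J\ne I$ and $|J|\le d$ omits some $i\in I$. Since $|U|\ge d+1$, it extends to a cover of size $d$ inside $U\setminus\{i\}$. So we need only consider the $d$-subsets $J\ne I$ of $U$. A row {\it refutes} such a $J$ if it avoids $J$ and meets~$I$, which happens with probability $p^d(1-p^{|I\setminus J|})$. A cover is refuted by no row.
\begin{itemize}
\item At most $dN^{d-1}$ of these sets meet $I$. A row refutes each of them with probability at least $p^d(1-p)=q$.
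\item At most $N^d=n$ of them are disjoint from $I$. A row refutes each of them with probability $p^d(1-p^d)\ge p^d/2\ge q/p$, because $p^d\le1/e$ and $d\ge3$.
\end{itemize}
By (\ref{A}) and (\ref{B}),
$$\Pr[B(U)]\le dN^{d-1}(1-q)^m+n(1-q/p)^m\le(d+1)\eps.\eqno\qed$$
\end{proof}

\subsection{Two Defective Items}
For $d=2$ we have $p=1/2$, and (\ref{A}) and (\ref{B}) read $\sqrt n\,(7/8)^m\le\eps$ and $n(3/4)^m\le\eps$.

\begin{lemma}\label{two}
If $d=2$, then $M$ is $(I,2)$-separable with probability at least $1-4\eps$.
\end{lemma}
\begin{proof}
There are fewer than $3n$ sets $J\ne I$ that have at most one item or are pairs meeting $I$. On a given row, each of them has a different answer from $I$ with probability at least $1/4$. Indeed, if $|J|\le1$, it suffices that the row avoids $J$ and contains a chosen $i\in I\setminus J$. If $I=\{i,k\}$ and $J=\{j,k\}$, it suffices that the row avoids $k$ and contains exactly one of $i,j$. So the probability that one of these sets is consistent is at most $3n(3/4)^m\le3\eps$.

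There remain the pairs $J$ disjoint from $I$. Let $P(y)=\Pr[T(I,M)=y]$. This is a product distribution in which each coordinate is $0$ with probability $1/4$. For each such pair, $T(J,M)$ has distribution $P$ and is independent of $T(I,M)$. Given $T(I,M)=y$, the probability that one of these pairs is consistent is therefore at most $\min(1,n^2P(y))\le(n^2P(y))^{1/4}$. Averaging over $y$ gives
$$\sqrt n\sum_yP(y)^{5/4}=\sqrt n\left(\left(\tfrac14\right)^{5/4}+\left(\tfrac34\right)^{5/4}\right)^m\le\sqrt n\,(0.177+0.698)^m=\sqrt n\left(\tfrac78\right)^m\le\eps.$$
Here we used $0.177^4>(1/4)^5$ and $0.698^4>(3/4)^5$.\qed
\end{proof}

\begin{remark}\label{gap}
A plain union bound cannot prove Lemma~\ref{two}. The expected number of consistent pairs disjoint from $I$ is $\binom{n-2}{2}(5/8)^m$. For fixed $\delta$ and $m$ as in (\ref{old}), this grows roughly like $n^{0.24}$. In the arXiv version of~\cite{BDKS17}, the inequality $T_2(d,w,p^*)\le T_1(d,d-1,p^*)$ is proved for overlaps $w\ge1$ but is also used for $w=0$. At $d=2$, $w=0$ it asserts $2/\ln(8/5)\le1/\ln(4/3)$, which is false. Lemma~\ref{two} shows that the main result holds in this case nevertheless.
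\end{remark}

\section{Decoding in Linear Time}\label{S4}
In this section we state the two main theorems and deduce them from the lemmas.

\begin{theorem}\label{T1}
Let $p=1-1/d$, let $m$ satisfy {\rm(\ref{m})}, and let $|I|\le d$. With probability at least $1-\delta$ both of the following hold:
\begin{enumerate}
\item[{\rm(a)}] $M$ is $(I,d)$-separable;
\item[{\rm(b)}] either $X=I$, or $|I|=d$ and $|X|\le n^{1/d}$.
\end{enumerate}
In particular, $M$ is $(I,d)$-semi-disjunct with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{T2}
There is a non-adaptive RID algorithm that makes
$$m=\left\lceil\frac{\left(1-\frac1d\right)\ln n+\ln\frac1\delta+\ln(4d)}{-\ln\left(1-\frac1d\left(1-\frac1d\right)^d\right)}\right\rceil$$
tests, runs in time $O(mn)=O(dn\log(n/\delta))$, and finds any given set of at most $d$ defective items with probability at least $1-\delta$. For fixed $d$ and $\delta$,
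$$\lim_{n\to\infty}\frac m{\ln n}=\frac{1-\frac1d}{-\ln\left(1-\frac1d\left(1-\frac1d\right)^d\right)}=\gamma_{d-1}+O\left(\frac1d\right).$$
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{T1}.}
If $|I|<d$ or $N<d+1$, apply Lemma~\ref{easy}. Otherwise, (b) fails with probability at most $(d+1)\eps$ by Lemma~\ref{few}. The probability that (b) holds and (a) fails is at most $(d+1)\eps$ for $d\ge3$, by Lemmas~\ref{swap} and~\ref{count}, and at most $4\eps$ for $d=2$, by Lemma~\ref{two}. In every case the total is at most $4d\eps=\delta$.\qed

\subsection{The Algorithm}
Figure~\ref{alg} shows the algorithm of~\cite{BDKS17}. We have added Step~4, so that the time bound holds on every run.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\begin{enumerate}
\item Draw an $m\times n$ RID matrix $M$ with $p=1-1/d$, and perform its tests.
\item Let $X$ be the set of items that lie in no negative test.
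\item If $|X|\le d$, output $X$ and stop.
\item If $|X|>n^{1/d}$, report failure and stop.
\item Try all $d$-subsets of $X$, and output the first consistent one.
\end{enumerate}
\end{minipage}}
\caption{Elimination followed by exhaustive search.}\label{alg}
\end{figure}

\noindent{\bf Proof of Theorem~\ref{T2}.}
Assume (a) and (b). If $X=I$, then Step~3 outputs $I$. Otherwise $|I|=d<|X|\le N$, so the algorithm reaches Step~5, and by (a) it outputs $I$.

Steps 1--4 take time $O(mn)$. Step~5 examines at most $N^d/d!=n/d!$ sets in time $O(dm)$ each, which is again $O(mn)$. Since $p^d\ge1/4$, we have $-\ln(1-q)\ge q\ge1/(4d)$, and so $m=O(d\log(n/\delta))$.

Finally, the limit of $m/\ln n$ is $-p/\ln(1-q)$, and $\gamma_{d-1}=-1/\ln(1-q/p)$. By the expansion $-1/\ln(1-x)=1/x-1/2+O(x)$, both equal $p/q-1/2+O(1/d)$.\qed

\section{Open Problems}\label{S5}
\begin{enumerate}
\item The inequality that ends the proof of Lemma~\ref{two} is nearly tight: $0.87473\ldots<0.875$. Is there one short argument for Theorem~\ref{T1} that covers $d=2$ together with $d\ge3$?
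\item Lemma~\ref{swap} uses the independence of the entries of $M$. Columns of fixed weight give disjunctness with fewer tests~\cite{BHH20}. Does semi-disjunctness have an equally short analysis in that model?
\end{enumerate}

\end{document}
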